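# Instance-Optimal Stopping Times for Statistical Learning Control without an Initial Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential learning algorithms draw samples until the data certify that the empirical means of a class of functions are uniformly accurate. The Rademacher stopping time of Koltchinskii, Abdallah, Ariola, Dorato and Panchenko starts from order $\varepsilon^{-2}\log(1/\delta)$ samples and is efficient relative to the worst-case sample complexity. This paper constructs a stopping time with no prescribed initial size that competes, for every bounded class and every distribution, with the best valid stopping time for that distribution. After relaxing the accuracy by an absolute factor, it needs no more samples on average than any competitor. With no relaxation, it is asymptotically optimal as $\delta\to0$, with the exact constant, on every Glivenko–Cantelli class. We also characterize the optimal expected sample size and apply the results to randomized controller design.

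**keywords:** Statistical Learning, Stopping Times, Instance Optimality, Sample Complexity, Robust Control.

## 1 Introduction

Randomized design replaces the expected cost of a controller by its average over sampled plants. The averages must be accurate for all candidate controllers at once, and the a priori sample sizes that ensure this are often very large. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko [1] proposed to let the data decide when to stop. They proved that a rule based on the Rademacher bootstrap is valid and *weakly efficient*: up to a constant factor in the accuracy, it stops before the worst-case sample complexity is reached.

Their rule never uses fewer than $100\varepsilon^{-2}\log(4/\delta)$ samples for accuracy $\varepsilon$ and confidence $1-\delta$. Their efficiency theorem also assumes that the sample complexity exceeds the initial size. It therefore gives no gain on easy problems, where order $\varepsilon^{-1}\log(1/\delta)$ samples can suffice. For a single mean, rules that are optimal at each distribution are known [3, 4]. The question is whether one rule can do the same for an arbitrary class.

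We show that it can. The initial size and the assumption are removed, and the worst-case benchmark is replaced by the optimum at the true distribution. The accuracy factor can be brought arbitrarily close to one at an additive cost that does not depend on $\delta$. If competitors are held to the initial size of [1], the new rule is *strongly* efficient, with constants $(1,22,2)$ in place of the weak-efficiency constants $(5,24,3)$.

The method uses a first part of the sample to reduce the class to one function, whose mean is then controlled by an exact likelihood inequality [5]. A random block length avoids the iterated logarithm usually paid for repeated testing. The analysis rests on concentration inequalities for empirical processes and on changes of measure.

Section 2 presents the rule and the theorems, and compares them with earlier work. Section 3 treats control design, and Section 4 concludes. The proofs are in the Appendix.

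## 2 Sequential Learning Algorithms

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$. Let $\mathcal F$ be a class of measurable functions from $S$ into $[0,1]$, taken countable to avoid measurability questions. Write $Qf=\int f\,dQ$ and $\|Q-P\|=\sup_{f\in\mathcal F}|Qf-Pf|$. This distance is unchanged if we adjoin $1-f$ for each $f$, so we assume that $\mathcal F$ is closed under this operation. Put

$$u_f=\sup_S f,\qquad b=\sup_{f}\Big(\sup_S f-\inf_S f\Big)>0,\qquad L=\log(1/\delta).$$

The empirical measures of $X_1,\dots,X_n$ and of $X_{k+1},\dots,X_n$ are denoted by $P_n$ and $P_{k,n}$. Stopping times may use independent randomization and may be infinite.

**Definition 1** A stopping time $\tau$ belongs to $\mathcal T(\varepsilon,\delta)$ if, for every distribution $Q$ on $S$,

$$\mathbb P_Q\{\tau<\infty,\ \|P_\tau-Q\|\ge\varepsilon\}\le\delta .$$

The *optimal sample size at $P$* is

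$$T_P(\varepsilon,\delta)=\inf\{\mathbb E_P\tau:\tau\in\mathcal T(\varepsilon,\delta)\}.$$

A competitor in this infimum may be designed for $P$, provided it is valid for all $Q$. The worst-case sample complexity $N(\varepsilon,\delta)$ is the least constant in $\mathcal T(\varepsilon,\delta)$, so $T_P\le N$.

**Definition 2** ([1]) Fix an initial size $\bar n(\varepsilon,\delta)$. A family $\nu(\varepsilon,\delta)\in\mathcal T(K_1\varepsilon,\delta)$ is *strongly efficient* if

$$\sup_P\mathbb P_P\{\nu(K_2\varepsilon,\delta)>\tau\}\le K_3\delta$$

for all $\varepsilon,\delta$ and all $\tau\in\mathcal T(\varepsilon,\delta)$ with $\tau\ge\bar n(\varepsilon,\delta)$. It is *weakly efficient* if this bound holds for $\tau=N(\varepsilon,\delta)$.

The difficulty of $P$ is measured by the quantities

$$a_n=\mathbb E_P\|P_n-P\|,\qquad m_P(\varepsilon)=\inf\{n:a_n\le\varepsilon\},\qquad \sigma_P^2=\sup_f\operatorname{Var}_Pf,$$

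$$v_P(\varepsilon)=\frac{\sigma_P^2}{\varepsilon^2}+\frac b\varepsilon,\qquad M_P(\varepsilon,x)=m_P(\varepsilon)+x\,v_P(\varepsilon),$$

$$I_P(\varepsilon)=\inf\{\mathrm{KL}(P\|Q):\|Q-P\|>\varepsilon\}.$$

We now define the rule. For a distribution $Q$ and $r>0$, let

$$\rho_Q(r)=\sup_{f}\ \inf_{\alpha>u_f}\Big\{\alpha-Qf-\exp\big(Q\log(\alpha-f)-r\big)\Big\}.\tag{1}$$

This is the radius, in the distance $\|\cdot\|$, of a Kullback–Leibler neighborhood of $Q$ (Lemma 1).

If $\varepsilon>b$, set $\nu(\varepsilon,\delta)=1$. Otherwise take two block lengths, $\ell_2=\lceil\varepsilon^{-2}\rceil$ and

$$\ell_1=2\min\Big\{k\ge1:\ b^2+\sup_f\sum_{i\le k}\big(f(X_{2i})-f(X_{2i-1})\big)^2\le k^2\varepsilon^2\Big\}.\tag{2}$$

The length $\ell_1$ is a bounded stopping time. Let $\nu(\varepsilon,\delta)$ be the least $n=j\ell$, with $\ell\in\{\ell_1,\ell_2\}$, such that for some $k=i\ell$ with $1\le i<j$,

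$$\Big(2-\frac kn\Big)\|P_k-P_{k,n}\|+\rho_{P_{k,n}}\Big(\frac{\log(j^3/\delta)}{n-k}\Big)<\varepsilon.\tag{3}$$

The rule has no tuning parameters. The length $\ell_2$ is needed only for part 5 below.

**Theorem 1** There are absolute constants $K_0,c,C>0$ such that the following holds for every $\mathcal F$, every $P$, all $\varepsilon>0$ and all $\delta\in(0,1/4]$.

1. $\nu(\varepsilon,\delta)\in\mathcal T(\varepsilon,\delta)$.

2. For all $K\ge K_0$,
$$\mathbb E_P\,\nu(K\varepsilon,\delta)\le T_P(\varepsilon,\delta),\qquad \mathbb P_P\{\nu(K\varepsilon,\delta)>T_P(\varepsilon,\delta)\}\le\delta,$$
and every $\tau\in\mathcal T(\varepsilon,\delta)$ satisfies
$$\mathbb P_P\{\nu(K\varepsilon,\delta)>\tau\}\le5\,\delta^{1-K_0/K}.$$

3. If $\varepsilon\le b/8$, then
$$c\,M_P(C\varepsilon,L)\le T_P(\varepsilon,\delta)\le\mathbb E_P\,\nu(\varepsilon,\delta)\le C\,M_P(c\varepsilon,L).$$

4. If $\varepsilon\le b/8$, then for every $\theta\in(0,1]$,
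$$\mathbb E_P\,\nu((1+\theta)\varepsilon,\delta)\le T_P(\varepsilon,\delta)+T_P(c\theta^3\varepsilon,1/4).$$
If moreover $a_n\to0$, that is, $\mathcal F$ is $P$-Glivenko–Cantelli, then
$$\lim_{\delta\to0}\frac{\mathbb E_P\,\nu(\varepsilon,\delta)}{\log(1/\delta)}=\lim_{\delta\to0}\frac{T_P(\varepsilon,\delta)}{\log(1/\delta)}=\frac1{I_P(\varepsilon)}\in(0,\infty).$$

5. If $\tau\in\mathcal T(\varepsilon,\delta)$ and $\tau\ge4\varepsilon^{-2}\log(4/\delta)$, then
$$\mathbb P_P\{\nu(22\varepsilon,\delta)>\tau\}\le2\delta .$$

Parts 1 and 5 hold for all $\delta\in(0,1)$.

**Proof:** See Appendix.

Since $T_P\le N$, part 2 gives weak efficiency for $\delta\le1/4$ with $K_1=K_3=1$ and no assumption on $N$. The next theorem shows that the form of the exponent in part 2 and the order of the initial size in part 5 are both necessary.

**Theorem 2** Let $S=\{0,1\}$ and $\mathcal F=\{x,1-x\}$.

1. Let $K\ge1$, $K\varepsilon\le1/4$ and $\delta\le1/4$. For every $\nu'\in\mathcal T(K\varepsilon,\delta)$ there are $P$ and $\tau\in\mathcal T(\varepsilon,\delta)$ with $\mathbb P_P\{\nu'>\tau\}\ge\frac14\delta^{1-1/(8K)}$.

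2. If $\varepsilon^2\bar n(\varepsilon,\delta)/L\to0$ along a sequence on which $\varepsilon,\delta\to0$, then no strongly efficient family exists.

**Proof:** See Appendix.

For controller design, the rule is used as follows.

**Algorithm 1** Given distributions of plants and of controllers, a cost $f(x,y)\in[0,1]$, and $\varepsilon,\kappa,\delta\in(0,1)$:

1. Draw $d\ge\log(2/\delta)/\log(1/(1-\kappa))$ controllers $Y_1,\dots,Y_d$.
2. Draw plants one at a time and record their cost vectors. Take $S=[0,1]^d$ and let $\mathcal F$ consist of the coordinates and their complements, so that $u_f=b=1$.
3. Stop at $\nu(\varepsilon,\delta/2)$.
4. Return the controller with the least empirical cost.

With probability at least $1-\delta$, two things hold. All $d$ empirical costs are accurate to within $\varepsilon$, by part 1. The controllers that outperform all of $Y_1,\dots,Y_d$ have measure at most $\kappa$, because $(1-\kappa)^d\le\delta/2$.

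### Comparison with Earlier Algorithms

The theorem of [1] gives weak efficiency with $(K_1,K_2,K_3)=(5,24,3)$ when $N\ge\bar n>4\varepsilon^{-2}\log(4/\delta)$. Part 5 strengthens this conclusion. The companion report [2] treats strong efficiency for a variant with a still larger initial size. Neither covers competitors that stop before $\bar n$.

Later work produced data-dependent uniform bounds [6, 7], variance-sensitive versions [8, 9], progressive sampling schemes [10], and time-uniform bounds with an iterated logarithm [11]. To our knowledge, none of these is proved optimal among all valid stopping times.

For one bounded mean, optimality at each distribution up to a constant is due to Dagum, Karp, Luby and Ross [3] for relative error, and to Narayanan, Rozhoň, Tětek and Thorup [4] for additive error. The latter also treat the $\ell_\infty$ and Kolmogorov–Smirnov distances, with logarithmic losses. Kullback–Leibler limits for intervals for one mean appear in [12, 13]. Parts 2–4 concern arbitrary classes, with constants that involve no dimension or entropy.

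Several ingredients are borrowed:

- The dual formula (1) is that of Honda and Takemura [14], and the inequality for one function is from [5].
- Selecting a function on one sample and evaluating it on another is the ghost-sample argument of Vapnik and Chervonenkis. The first term of (3) is a maximum discrepancy as in [7].
- The preliminary variance estimate and the alternatives in Lemma 6 follow the approach of [3, 4].
- Reverse submartingales and linear minorants are used in the spirit of [11].

## 3 Applications to Control Design

Consider Algorithm 1, and let $\sigma^2$ be the largest variance among the $d$ costs. Bernstein's inequality gives $m_P(\varepsilon)=O(v_P(\varepsilon)\log(2d))$. For $\varepsilon\le1/8$, part 3 then bounds the expected number of plants by

$$O\big((\sigma^2\varepsilon^{-2}+\varepsilon^{-1})\log(d/\delta)\big).$$

If the cost is the indicator of instability and each controller fails with probability at most $\varepsilon$, the dependence on $\varepsilon$ falls from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. This property need not be known in advance.

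The most favorable case can be computed by hand. Take $\varepsilon=\delta=0.01$ and $d=51$, and suppose that no instability is observed. Then $\ell_1=200$, the discrepancy vanishes, and $\rho_{P_{k,n}}(r)=1-e^{-r}$. Condition (3) first holds at $j=7$, after 1,400 plants. The algorithm of [1] draws at least 6,684,612 plants, and the fixed-sample Hoeffding bound asks for 49,617.

One may also want the whole distribution function $F$ of the cost of a fixed controller. Here no relaxation of the accuracy is needed at any confidence level $\delta\le1/4$.

**Corollary 1** Let $\mathcal F$ consist of the indicators of $(-\infty,t]$, $t\in\mathbb Q$, and their complements. Let $\varepsilon\le1/8$ and $\delta\le1/4$. At every $P$, $\mathbb E_P\,\nu(\varepsilon,\delta)$ is within an absolute factor of the least expected sample size of any sequential $(\varepsilon,\delta)$-estimator of $F$ in the supremum norm.

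**Proof:** Let $F_n$ be the empirical distribution function. On $\{t:F(t)\le1/2\}$, the process $(F_n-F)/(1-F)$ is a martingale in $t$ with second moment at most $4\sigma_P^2/n$. Doob's $L^2$ inequality, applied there and symmetrically on the other side, gives $a_n^2\le32\sigma_P^2/n$. By part 3, $\mathbb E_P\nu=O(Lv_P(\varepsilon))$. Lemma 6 with $K=240$ shows that any valid procedure uses more than $Lv_P(240\varepsilon)$ samples with probability at least $1/5$. ∎

For ordinary i.i.d. sampling, this removes the factor $\log\log(1/\varepsilon)\,(1+\log(1/\varepsilon)/L)$ from the Kolmogorov–Smirnov bound in [4, Result 1.3]. That result also covers a more general sampling model, which is not treated here.

## 4 Conclusions

A single stopping time is efficient at every distribution, for every bounded class, without an initial sample size. Its expected sample size has the optimal leading constant at high confidence.

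The constants in parts 2–4 are large and have not been optimized. Except in Corollary 1, the comparison is with procedures that report the empirical measure, as in [1]. Unbounded costs and dependent observations are not covered.

## Appendix

We drop the subscript $P$ when no confusion can arise. The following known results are used.

**(F1)** Convex functions of $P_n$ are reverse submartingales. If such a $Z_n$ is nonnegative, then $\mathbb P\{\sup_{n\ge n_0}Z_n\ge t\}\le\mathbb EZ_{n_0}/t$; see [11].

**(F2)** (Bernstein's maximal inequality.) For i.i.d. centered $\xi_i$ with $|\xi_i|\le B$ and variance at most $s^2$, we have $\max_{j\le n}\sum_{i\le j}\xi_i\le s\sqrt{2nx}+Bx/3$ with probability at least $1-e^{-x}$.

**(F3)** ([15, 16].) Let $Z=\sup_g|P_ng|$ over a countable class with $Pg=0$, $|g|\le B$ and $Pg^2\le s^2$. Each one-sided deviation of $Z$ from $\mathbb EZ$ exceeds $\sqrt{2(s^2+2B\,\mathbb EZ)x/n}+Bx/n$ with probability at most $e^{-x}$. Hence each inequality in

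$$\tfrac12\mathbb EZ-s\sqrt{2x/n}-4Bx/n\le Z\le2\,\mathbb EZ+s\sqrt{2x/n}+4Bx/n$$

holds with probability at least $1-e^{-x}$.

**(F4)** ([17, Theorem 4.12 and Lemma 6.3].) The expected uniform deviation of a class is at most twice its Rademacher average. For a centered class, the Rademacher average is at most twice the expected deviation. Composition with a 1-Lipschitz function vanishing at $0$ at most doubles the Rademacher average.

**(F5)** ([5, Theorem 3.3].) For independent $E_i\ge0$ with means at most one,

$$\mathbb P\Big\{\sup_{0\le\lambda\le1}\prod_{i\le n}(1-\lambda+\lambda E_i)\ge e^x\Big\}\le e^{-x}.$$

**(F6)** (Wald's identity and data processing; see [18, Lemma 1].) If $\mathbb E_P\tau<\infty$ and $A\subset\{\tau<\infty\}$ is determined at time $\tau$, then

$$\mathbb E_P\tau\cdot\mathrm{KL}(P\|Q)\ge\mathbb P_P(A)\log(1/\mathbb P_Q(A))-\log2 .$$

By Jensen's inequality, $a_n$ is nonincreasing and $na_n$ is nondecreasing. So $m(t\varepsilon)\le\lceil m(\varepsilon)/t\rceil$ for $t\ge1$. Also $v(t\varepsilon)\le v(\varepsilon)/t$, and $v(t\varepsilon)\ge1$ if $t\varepsilon\le b$. Therefore

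$$M(t\varepsilon,x)\le2M(\varepsilon,x)/t\qquad(t\ge1,\ x\ge1,\ t\varepsilon\le b).\tag{4}$$

For fixed $f$ and $r$, write

$$G_Q(\alpha)=\exp Q\log(\alpha-f),\qquad h_Q(\alpha)=\alpha-Qf-e^{-r}G_Q(\alpha).$$

The point mass at $y$ is denoted by $\delta_y$.

**Lemma 1**

(a) $\rho_Q(r)=\sup\{\|Q'-Q\|:\mathrm{KL}(Q\|Q')\le r\}$.

(b) $(1-e^{-r})b/2\le\rho_Q(r)\le\min\{\sigma_Q\sqrt{2r}+br,\ \sqrt{r/2}\}$.

(c) $1/I(\varepsilon)\le8v(\varepsilon)$, and $I(t\varepsilon)\ge tI(\varepsilon)$ for $t\ge1$. At each $\varepsilon\in(0,b/8]$, $I$ is finite and continuous.

**Proof:** (a) If $\mathrm{KL}(Q\|Q')\le r$, the Donsker–Varadhan inequality gives $Q'(\alpha-f)\ge e^{-r}G_Q(\alpha)$. That is, $(Q'-Q)f\le h_Q(\alpha)$.

Conversely, let $q_\alpha=e^{-r}G_Q(\alpha)/(\alpha-f)$ and $w=Qq_\alpha$. If $w\le1$, the distribution $Q'=q_\alpha Q+(1-w)\delta_y$ satisfies $\mathrm{KL}(Q\|Q')\le-Q\log q_\alpha=r$ and

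$$(Q'-Q)f=h_Q(\alpha)-(1-w)(\alpha-f(y)).$$

Now $w$ is continuous in $\alpha$ and tends to $e^{-r}$ at infinity. So either $w=1$ for some $\alpha$, or $w<1$ throughout and we may let $\alpha\downarrow u_f$ and $f(y)\to u_f$. In both cases $\sup_{Q'}(Q'-Q)f\ge\inf_\alpha h_Q(\alpha)$.

(b) Since $G_Q(\alpha)\le\alpha-Qf$, we have $h_Q(\alpha)\ge(1-e^{-r})(u_f-Qf)$. By the symmetry of $\mathcal F$, $\sup_f(u_f-Qf)\ge b/2$. This gives the lower bound.

For $A=\alpha-Qf>b$ and $z=f-Qf$, use $-\log(1-t)\le t+t^2/(2(1-b/A))$ for $t\le b/A$. This gives

$$h_Q(\alpha)\le A\big(r-Q\log(1-z/A)\big)\le Ar+\frac{\sigma_Q^2}{2(A-b)}.$$

Optimizing over $A$ gives the first upper bound. The second follows from (a) and Pinsker's inequality.

(c) By (b), $\rho_P(1/(8v(\varepsilon)))<\varepsilon$, which proves the first claim. The second follows from the convexity of KL on replacing $Q$ by $P+(Q-P)/t$.

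There are $f$ and $y$ with $|f(y)-Pf|\ge b/3$. The choice $Q=(P+\delta_y)/2$ then shows $I(\varepsilon)\le\log2$ for $\varepsilon\le b/8$. Right continuity follows from the strict inequality in the definition of $I$.

For left continuity, let $\varepsilon/2<\varepsilon'<\varepsilon$, $(Q-P)f>\varepsilon'$ and $\mathrm{KL}(P\|Q)\le1$. The set $B=\{u_f-f\ge\varepsilon/4\}$ has $P(B)\ge\varepsilon/4$, so $Q(B)\ge e^{-8/\varepsilon}$ by data processing. Hence some $y$ satisfies $f(y)-Qf\ge c_\varepsilon:=\varepsilon e^{-8/\varepsilon}/8$. Mix $\delta_y$ into $Q$ with weight $p=(\varepsilon-\varepsilon')/c_\varepsilon$, for $\varepsilon'$ close to $\varepsilon$. This raises $(Q-P)f$ above $\varepsilon$ and increases the divergence by at most $-\log(1-p)$, which tends to $0$ as $\varepsilon'\uparrow\varepsilon$. ∎

**Lemma 2** Let $k$ be a bounded stopping time, and let $n>k$ and $x>0$ be determined at time $k$. Conditionally on the first $k$ observations, with probability at least $1-e^{-x}$,

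$$\|P_n-P\|\le(2-k/n)\|P_k-P_{k,n}\|+\rho_{P_{k,n}}(x/(n-k)).$$

**Proof:** Denote the discrepancy by $D$ and the radius by $\rho$. Given $\gamma>0$, use the first $k$ observations to choose $f$ with $(P-P_k)f>\|P_k-P\|-\gamma$.

If $(P-P_{k,n})f>\rho$, then (1) provides $\alpha>u_f$ with

$$\prod_{k<i\le n}\frac{\alpha-f(X_i)}{\alpha-Pf}>e^x .$$

The factors equal $1-\lambda+\lambda E_i$, where $E_i=(u_f-f(X_i))/(u_f-Pf)$ and $\lambda=(u_f-Pf)/(\alpha-Pf)$. By (F5) this event has probability at most $e^{-x}$. (If $Pf=u_f$, it has probability zero.)

Outside this event, $\|P_k-P\|\le\gamma+D+\rho$. Let $\gamma\downarrow0$ and use $\|P_n-P_k\|=(1-k/n)D$. ∎

Let $\Phi$ be the set of $\phi\in C^2[-b,b]$ with $\phi(0)=0$, $|\phi'(0)|\le1$ and $|\phi''|\le1/b$. Define

$$W(Q)=\sup_{f\in\mathcal F,\ \phi\in\Phi}|(Q-P)\,\phi(f-Pf)| .$$

Then $W(Q)\ge\|Q-P\|$. By separability, the supremum may be taken over a countable set.

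**Lemma 3**

(a) For $0<\eta\le1$, $\ \rho_Q(r)\le(1+2\eta)\rho_P(r)+3\eta^{-2}W(Q)$.

(b) For $\gamma>0$ and $x\ge1$, $\ \mathbb P\{W(P_n)>\gamma\text{ for some }n\ge M(\gamma/90,x)\}\le e^{-x}$.

**Proof:** (a) Fix $f$ and $\alpha>u_f$, and put $\beta=\alpha+\eta b$. By Jensen's inequality, $G_P'(\alpha)=G_P(\alpha)P[1/(\alpha-f)]\ge1$. With Lemma 1(b), this gives

$$h_P(\beta)\le h_P(\alpha)+(1-e^{-r})\eta b\le h_P(\alpha)+2\eta\rho_P(r).$$

Let $A=\beta-Pf$ and $\phi(z)=A\log(1-z/A)$ on $[-b,u_f-Pf]$. On this interval $A-z\ge\eta b$ and $A\le(A-z)+b$, so

$$|\phi''(z)|=A/(A-z)^2\le2/(\eta^2b).$$

Extend $\phi$ to $[-b,b]$ with constant second derivative. Then $\eta^2\phi/2\in\Phi$. Using $e^t\ge1+t$ and $G_P(\beta)\le A$, we obtain

$$G_Q(\beta)=G_P(\beta)\exp\{(Q-P)\phi(f-Pf)/A\}\ge G_P(\beta)-2\eta^{-2}W(Q).$$

Thus $h_Q(\beta)\le h_P(\beta)+3\eta^{-2}W(Q)$. Take the infimum over $\alpha$ and then the supremum over $f$.

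(b) Every $\phi\in\Phi$ has the representation

$$\phi(z)=\phi'(0)z+\int_0^b\phi''(s)(z-s)_+\,ds+\int_0^b\phi''(-s)(-z-s)_+\,ds .$$

For each $s$, (F4) gives $\mathbb E\sup_f|(P_n-P)(f-Pf-s)_+|\le8a_n$. By the symmetry of $\mathcal F$, it follows that $\mathbb EW(P_n)\le17a_n$.

The functions in $\Phi$ are 2-Lipschitz, so (F3) applies with $s=2\sigma$ and $B=2b$. For $n=\lceil M(\gamma/90,x)\rceil$ and $t\ge1$, it gives

$$W(P_n)\le(34+2\sqrt{2t}+8t)\gamma/90\le t\gamma/2$$

with probability at least $1-e^{-tx}$. Integrating, $\mathbb E(W(P_n)-\gamma/2)_+\le e^{-x}\gamma/2$. Now apply (F1). ∎

**Lemma 4** Let $\varepsilon\le b$ and $v=v(\varepsilon)$.

(a) If $k\ge9v$ and $W(P_{2k})\le\varepsilon$, then $\ell_1\le2k$.

(b) $\mathbb P\{\ell_1\le\theta v\}\le4\theta$ for all $\theta>0$.

**Proof:** (a) The function $z^2/(2b)$ belongs to $\Phi$. So each sum in (2) is at most

$$4kP_{2k}(f-Pf)^2\le4k(\sigma^2+2b\varepsilon).$$

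On the other hand, $k^2\varepsilon^2\ge9k(\sigma^2+b\varepsilon)$ and $kb\varepsilon\ge b^2$.

(b) Assume that $\theta<1/4$ and that the event is nonempty. Since $\ell_1\ge2b/\varepsilon$, this forces $b\varepsilon\le\theta\sigma^2$, and hence $v\le2\sigma^2/\varepsilon^2$.

Choose $f$ with $\operatorname{Var}f\ge\sigma^2/2$, and put $\xi_i=(f(X_{2i})-f(X_{2i-1}))^2$. These variables have mean $\mu\ge\sigma^2$ and variance at most $b^2\mu$. On the event, the average of the first $k=\ell_1/2\ge b/\varepsilon$ of them is at most $k\varepsilon^2\le\theta\sigma^2\le\mu/2$. By (F1), applied to the squared deviation of the average, this has probability at most $4b\varepsilon/\mu\le4\theta$. ∎

**Lemma 5** Let $\varepsilon\le b$, $0<\eta\le1/20$ and $x\ge1$. With probability at least $1-3e^{-x}$,

$$\nu(\varepsilon,\delta)\le\frac L{I((1-7\eta)\varepsilon)}+6M(\eta^3\varepsilon/90,x).$$

**Proof:** Put $\gamma=\eta^3\varepsilon$, $n_0=M(\gamma/90,x)$, $v=v(\varepsilon)\ge1$ and $J=I((1-6\eta)\varepsilon)$. We may assume $n_0<\infty$. Note that $n_0\ge90\eta^{-3}xv$ and, by Lemma 1(c), $1/J\le32v$.

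Let $k$ be the least multiple of $\ell_1$ that is at least $n_0$. Let $s\ge k$ be the least multiple that is at least $\max\{n_0,(1+\eta)L/J\}$. Put $n=k+s$ and $j=n/\ell_1$. Each of the following fails with probability at most $e^{-x}$:

- $W(P_i)\le\gamma$ for all $i\ge n_0$, by Lemma 3(b).
- $\ell_1>e^{-x}v/4$, by Lemma 4(b).
- $W(P_{k,n})\le\gamma$, by Lemma 3(b) applied conditionally on the first $\ell_1$ observations. These observations determine $k$ and $n$.

Suppose that all three hold. Lemma 4(a) gives $\ell_1\le2\lceil n_0/2\rceil\le2n_0$. Hence, by Lemma 1(c),

$$n\le(1+\eta)L/J+6n_0\le L/I((1-7\eta)\varepsilon)+6n_0 .$$

It remains to verify (3) for this pair $k,n$.

We claim that $r:=\log(j^3/\delta)/s<J$. This is clear if $J=\infty$. Otherwise let $y=sJ$. Then $y\ge2\eta^{-3}x\ge16000$ and $j\le2s/\ell_1\le256e^xy$. Moreover,

$$L\le y-\eta y/2,\qquad 3x\le\eta y/4,\qquad 3\log(256y)<y^{2/3}/4\le\eta y/4 .$$

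Adding these gives $L+3\log j<y$, which proves the claim.

By Lemma 1(a), $\rho_P(r)\le(1-6\eta)\varepsilon$. By Lemma 3(a), the left side of (3) is at most

$$4\gamma+(1+2\eta)(1-6\eta)\varepsilon+3\eta^{-2}\gamma\le(1-\eta+4\eta^3)\varepsilon<\varepsilon .\qquad∎$$

**Lemma 6** Let $\varepsilon\le b/8$, $K\ge8$ and $\tau\in\mathcal T(\varepsilon,\delta)$. Then

$$\mathbb P_P\{\tau\le Lv(K\varepsilon),\ \|P_\tau-P\|<\varepsilon\}\le\delta+\delta^{1-24/K}.$$

The same holds with $P_\tau$ replaced by any sequential estimator whose error probability is at most $\delta$ under every distribution.

**Proof:** Let $n=\lfloor Lv(K\varepsilon)\rfloor$. We construct $Q$ with $\|Q-P\|\ge2\varepsilon$ such that $dP^n/dQ^n\le e^{24L/K}$ with $P^n$-probability at least $1-\delta$. The event in the lemma is an error under $Q$, so it has $Q$-probability at most $\delta$, and the bound follows.

*Case $\sigma^2\le Kb\varepsilon$.* Here $n\le2Lb/(K\varepsilon)$. Choose $f$ and $y$ with $|f(y)-Pf|\ge b/3$. Let $Q=(1-p)P+p\delta_y$ with $p=6\varepsilon/b\le3/4$. The likelihood ratio is at most $(1-p)^{-n}\le e^{2pn}\le e^{24L/K}$.

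*Case $\sigma^2>Kb\varepsilon$.* Here $n\le2L\sigma^2/(K\varepsilon)^2$. Choose $f$ with $\operatorname{Var}f\ge\sigma^2/2$. Let $Q=(1+g)P$ with $g=2\varepsilon(f-Pf)/\operatorname{Var}f$. Then

$$(Q-P)f=2\varepsilon,\qquad |g|\le4/K\le1/2,\qquad nPg^2\le16L/K^2 .$$

The function $\lambda=-\log(1+g)$ satisfies $P\lambda\le Pg^2$ and $|\lambda|\le2|g|$. By (F2), with probability at least $1-\delta$,

$$\sum_{i\le n}\lambda(X_i)\le\frac{16L}{K^2}+\frac{\sqrt{128}\,L}K+\frac{16L}{3K}\le\frac{24L}K .\qquad∎$$

**Lemma 7** For $\gamma>0$ and $x\ge1$,

$$\mathbb P\{\|P_k-P\|\le\gamma\text{ for some }k\text{ with }xv(\gamma)\le k<m(20\gamma)\}\le4e^{-x}.$$

**Proof:** Let $n_i=2^i\lceil xv(\gamma)\rceil$ and $x_i=2^ix$ for $i\ge0$. Suppose $n_i<m(20\gamma)$. By (F3), except with probability $e^{-x_i}$, some $f$ satisfies

$$(P_{n_i}-P)f>(10-\sqrt2-4)\gamma>4.5\gamma .$$

Choose such an $f$ from the first $n_i$ observations. By (F2), except with probability $e^{-x_i}$, all centered partial sums of $f$ over the next $n_i$ observations are at least $-2n_i\gamma$. Then $k\|P_k-P\|>2.5n_i\gamma>k\gamma$ for all $k\in[n_i,2n_i]$. Finally, $2\sum_ie^{-x_i}\le4e^{-x}$. ∎

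**Proof of Theorem 1:**

*Part 1.* The case $\varepsilon>b$ is clear. Otherwise apply Lemma 2 to each block length and each pair $i<j$, with $x=\log(j^3/\delta)$. The total error probability is at most

$$2\delta\sum_{j\ge2}(j-1)j^{-3}<\delta .$$

*Part 3.* The bound in Lemma 5 is affine in $x$. Integrating it gives, for $\varepsilon\le b$,

$$\mathbb E\nu(\varepsilon,\delta)\le\frac L{I((1-7\eta)\varepsilon)}+6M(\eta^3\varepsilon/90,3).\tag{5}$$

Take $\eta=1/20$ in (5) and in Lemma 5, with $x=\log(3/\delta)\le2L$, and use Lemma 1(c). We obtain absolute constants $c_1\le1\le C_1$ such that

$$\mathbb E\nu(\varepsilon,\delta)\le C_1M(c_1\varepsilon,L),\qquad\mathbb P\{\nu(\varepsilon,\delta)>C_1M(c_1\varepsilon,L)\}\le\delta.\tag{6}$$

Now let $\varepsilon\le b/8$, $K\ge8$ and $\tau\in\mathcal T(\varepsilon,\delta)$. Apply Lemma 7 with $\gamma=3K\varepsilon$ and $x=3L$, for which $xv(\gamma)\le Lv(K\varepsilon)$. Together with Lemma 6 and the validity of $\tau$, it gives

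$$\mathbb P\big\{\tau<\max\{Lv(K\varepsilon),\,m(60K\varepsilon)\}\big\}\le2\delta+\delta^{1-24/K}+4\delta^3 .$$

Consequently,

$$\mathbb P\{\tau<\tfrac12M(60K\varepsilon,L)\}\le\tfrac94\delta+\delta^{1-24/K}.\tag{7}$$

For $K=240$ the right side is at most $0.85$. Hence

$$T_P(\varepsilon,\delta)\ge\tfrac1{14}M(14400\varepsilon,L).\tag{8}$$

Part 3 follows from (6), (8) and part 1.

*Part 2.* Put $t=28C_1$, $K_0=14400t/c_1$ and $K'=240K/K_0\ge240$. If $K\varepsilon>b$, then $\nu(K\varepsilon,\delta)=1$ and there is nothing to prove. Otherwise $\varepsilon\le b/8$, and (4) and (8) give

$$C_1M(c_1K\varepsilon,L)\le\tfrac1{14}M(60K'\varepsilon,L)\le T_P(\varepsilon,\delta).$$

The first two claims now follow from (6). Using also (7) with $K'$,

$$\mathbb P\{\nu(K\varepsilon,\delta)>\tau\}\le\tfrac{13}4\delta+\delta^{1-24/K'}\le5\delta^{1-K_0/K}.$$

*Part 4.* Let $0<\eta\le1/20$, and let $\tau\in\mathcal T(\varepsilon,\delta)$ have finite mean under $P$. Take $Q$ and $f$ with $|Qf-Pf|>(1+\eta)\varepsilon$. The event

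$$A=\{\tau<\infty,\ |P_\tau f-Pf|\le\eta\varepsilon\}$$

is an error under $Q$, so $\mathbb P_Q(A)\le\delta$.

Put $n_0=Lv(48\varepsilon)$. Lemma 6 gives $\mathbb P_P\{\tau\le n_0\}\le2\delta+\sqrt\delta\le2\sqrt\delta$. By (F1),

$$\mathbb P_P\Big\{\sup_{n\ge n_0}|P_nf-Pf|>\eta\varepsilon\Big\}\le\frac{\sigma^2}{n_0\eta^2\varepsilon^2}\le\frac{48^2}{L\eta^2}.$$

So (F6) yields $\mathbb E_P\tau\cdot\mathrm{KL}(P\|Q)\ge L-2400\eta^{-2}$. Optimizing over $Q$ and $\tau$, and using Lemma 1(c), we get

$$\frac L{I((1+\eta)\varepsilon)}\le T_P(\varepsilon,\delta)+19200\,\eta^{-2}v(\varepsilon).\tag{9}$$

Take $\eta=\theta/20$, so that $(1-7\eta)(1+\theta)\ge1+\eta$. Apply (5) at accuracy $(1+\theta)\varepsilon$, and then (9). For an absolute constant $C_2$, this gives

$$\mathbb E\nu((1+\theta)\varepsilon,\delta)\le T_P(\varepsilon,\delta)+C_2M(\eta^3\varepsilon/90,\log4).$$

By (4) and (8), the last term is at most $T_P(c\theta^3\varepsilon,1/4)$ for a small enough absolute $c$.

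If $a_n\to0$, the remainders in (5) and (9) are finite and independent of $\delta$. Divide by $L$, let $\delta\to0$, and then let $\eta\to0$. The two limits follow from $T_P\le\mathbb E\nu$ and the continuity of $I$.

*Part 5.* We may assume $\delta<1/2$ and $22\varepsilon\le b$. Put

$$\bar n=\lceil4\varepsilon^{-2}\log(4/\delta)\rceil,\qquad n^*=\max\{\bar n,m(3\varepsilon)\}.$$

We repeat the argument of Lemma 7 with $n_i=2^i\bar n<m(3\varepsilon)$. By the bounded differences inequality, some $f$ has $(P_{n_i}-P)f>5\varepsilon/2$. By Hoeffding's maximal inequality, its next $n_i$ centered partial sums are at least $-n_i\varepsilon/2$. Each of these statements fails with probability at most $e^{-n_i\varepsilon^2/2}\le(\delta/4)^{2^{i+1}}$.

Thus, except with probability $\delta/4$, we have $\|P_k-P\|>\varepsilon$ for all $\bar n\le k<n^*$. It follows that $\mathbb P\{\tau<n^*\}\le5\delta/4$. If $n^*=\infty$, the proof is complete.

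Otherwise consider the block length $\ell_2=\lceil(22\varepsilon)^{-2}\rceil\le0.01\bar n$. Let $k$ be its largest multiple not exceeding $n^*/2$. Then $k\ge0.49n^*$ and $y:=k\varepsilon^2\ge1.96\log(4/\delta)>4$. Also

$$\mathbb E\|P_k-P_{k,2k}\|\le2a_k\le6\varepsilon/0.49\le12.25\varepsilon .$$

By bounded differences, the discrepancy exceeds $13.25\varepsilon$ with probability at most $e^{-y}\le\delta/4$.

For $n=2k$ we have $j\le968y$, so

$$\log(j^3/\delta)/k\le\varepsilon^2\big(0.52+3\log(968y)/y\big)\le6.8\,\varepsilon^2 .$$

By Lemma 1(b), the radius in (3) is at most $1.85\varepsilon$. Since $1.5\times13.25+1.85<22$, we get $\nu(22\varepsilon,\delta)\le2k\le n^*$ except with probability $\delta/4$. The total failure probability is at most $3\delta/2$. ∎

**Proof of Theorem 2:** In both parts, the competitor $\tau$ uses a coin of bias $p$ that is independent of $\nu'$ and of the data. Unless it stops at a specified time $n$, it stops at a large fixed time at which the error probability is at most $\delta/2$.

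*Part 1.* Let $P=\delta_0$ and $n=\lfloor L/(4K\varepsilon)\rfloor\ge L/(8K\varepsilon)$. Under the Bernoulli$(K\varepsilon)$ law, stopping after seeing only zeros is an error. Hence

$$\mathbb P_P\{\nu'\le n\}\le\delta(1-K\varepsilon)^{-n}\le\sqrt\delta\le1/2 .$$

Let $p=\frac12\delta^{1-1/(8K)}$, and let $\tau=n$ if the coin succeeds and $X_1=\dots=X_n=0$. Under any law, this causes an error with probability at most $pe^{-n\varepsilon}\le\delta/2$. So $\tau\in\mathcal T(\varepsilon,\delta)$, and $\mathbb P_P\{\nu'>\tau\}\ge p/2$.

*Part 2.* Suppose that a strongly efficient family exists, with $K_1,K_2\ge1$. Put $K=K_1K_2$, and let $\nu'\in\mathcal T(K\varepsilon,\delta)$ be its member with parameters $(K_2\varepsilon,\delta)$. Let $P$ be Bernoulli$(1/2)$ and $n=\lfloor L/(96K\varepsilon)^2\rfloor$.

Far enough along the sequence, $n\ge\bar n$. Moreover, Lemma 6, applied at accuracy $K\varepsilon$ with constant $48$, gives $\mathbb P_P\{\nu'\le n\}\le2\sqrt\delta\le1/2$.

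Let $\tau=n$ if the coin succeeds, with $p=\frac14\delta e^{2n\varepsilon^2}\le1$. By Hoeffding's inequality, $\tau\in\mathcal T(\varepsilon,\delta)$. But $\mathbb P_P\{\nu'>\tau\}\ge p/2$ and $p/\delta\to\infty$, which contradicts Definition 2. ∎
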